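# Stable Inversion of Piecewise Affine Systems with Decoupled Modes: A Short Proof and Corrected Existence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable inversion extracts a bounded feedforward input from an unstable inverse model. Spiegel, Strijbosch, de Rozario, Oomen, and Barton extended it to piecewise affine (PWA) systems with decaying forcing, decoupled stable and unstable modes, and switching driven by only one of these two groups. This article justifies both of their procedures by one argument: once the first propagation has fixed the locations, the system is linear and a geometric series solves it. Two corrections to the printed theorems are needed, as counterexamples show. The stability hypothesis on the unstable modes must be taken backward in time, and the hypotheses on the model do not guarantee that the first propagation can be started. With the hypotheses imposed along all switching sequences, a solution is proved to exist if the origin is interior to a location. If stability is also uniform over these sequences, a solution exists for every position of the origin, provided the dynamics are continuous or boundary states may use any adjacent location. The general PWA inverse formula is reproved, unchanged, by one telescoping sum.

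## I. Introduction

This article gives a single short proof for the two stable inversion theorems of [1], with the corrections that their statements require. The problem and the prior art are reviewed first, and the contributions are then listed.

A PWA system follows a different affine law in each of finitely many regions of its state space, called locations [2]. Its inverse maps a reference to an input that produces that reference. When the inverse is unstable, stable inversion seeks a bounded trajectory by running the stable modes forward in time and the unstable modes backward [3], [4].

The closest prior art is [1], an earlier version of which appears in [5]. It derives a general inverse formula [1, Thm. 2]. Its main results treat stable inversion when switching depends only on the stable modes [1, Thm. 3] or only on the unstable modes [1, Thm. 4]. The modes that drive the switching are propagated first, and the resulting locations are used to propagate the others. This procedure is retained here.

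The existing arguments have three limitations. First, the inverse formula rests on a long induction over matrix products. Second, the switching cases have separate proofs, one of which calls on computational geometry. Third, the boundary conditions are inferred from the decay of the forcing without an estimate, and the start of the first propagation at infinite time is taken for granted.

The last point affects the statement itself, because the hypotheses of [1] involve matrices that are defined only along a sequence of locations. They can be read in two ways.

- They may concern the sequence generated by the first propagation, whose existence is then presupposed. Theorem 2 below gives the full conclusion of [1, Thms. 3 and 4] in this reading.
- They may concern the model, and thus all sequences. In this reading **the printed existence claims are false**, so they cannot be proved at full strength. Theorems 3 and 4 below replace them.

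In either reading, one stability hypothesis must have its time direction corrected (Remark 1). The contributions are thus

- **(C1)** a telescoping proof of the general inverse formula,
- **(C2)** one proof that both procedures solve the problem whenever the first propagation exists and the hypotheses hold along it,
- **(C3)** sufficient conditions for its existence, such as the origin being interior to a location, and
- **(C4)** counterexamples to the uncorrected statements.

The tools are classical. Contribution (C1) is variation of constants, as used for periodic linear systems in [6]. Lemma 1 is the standard weighted shift argument for difference equations; see [7]. Treating stable inversion as a series connection of forward and backward stable systems goes back at least to Pavlov and Pettersen [8]. The compactness argument of Theorem 4 is that of Demidovich and Yakubovich; see [9], [10] for discrete time. Examples 1 and 2 exploit the phenomenon known for piecewise contractions as a ghost orbit [11]. No result from these works or from [1] is assumed.

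Section II fixes notation and Section III gives (C1). Section IV gives (C2) and (C3), Section V gives (C4), and Section VI concludes.

## II. System Definition

**Definition 1 (PWA System).** For $k\in\mathbb Z$,

$$x_{k+1}=\mathbf A_kx_k+\mathbf B_ku_k+\mathbf F_k, \tag{1a}$$

$$y_k=\mathbf C_kx_k+\mathbf D_ku_k+\mathbf G_k. \tag{1b}$$

A bold symbol $\mathbf M_k$ denotes the real matrix $M_{q_k,k}$, where $q_k$ obeys the *switching rule* $x_k\in Q_{q_k}$. The finitely many locations $Q_q$ partition $\mathbb R^n$. The location of $x$ is determined by $H(Px-\beta)$, where $H$ is the elementwise Heaviside function and $H(0)=1$.

Any sequence $(q_k)_{k\in\mathbb Z}$ is called a *location sequence*. Prescribing one makes the bold matrices functions of time alone.

Assumptions keep their numbers from [1]:

- **(A1)** every location is reachable from the initial state;
- **(A2)** the input and output are scalar;
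- **(A3)** the input does not enter the switching rule;
- **(A4)** the component models share one relative degree at all times.

Assumptions (A5) and (A6) of [1] serve to make the inverse explicit and are not needed here.

**Definition 2 (Global Dynamical Relative Degree).** Expand $y_{k+\mu}$ in $x_k,u_k,u_{k+1},\dots$ with the locations held fixed. The global dynamical relative degree is the least $\mu\ge0$ for which the coefficient of $u_k$ is nonzero at all times and for all switching sequences.

## III. Conventional Inversion of PWA Systems

Let $\mu\ge1$. For fixed $k$, define row vectors by $c_\mu=\mathbf C_{k+\mu}$ and $c_s=c_{s+1}\mathbf A_{k+s}$ for $0\le s<\mu$. Set

$$\mathcal C_k=c_0,\qquad \mathcal D_k=c_1\mathbf B_k,$$

$$\mathcal G_k=\mathbf G_{k+\mu}+\sum_{s=0}^{\mu-1}c_{s+1}\mathbf F_{k+s},\qquad \Psi_k=\sum_{s=1}^{\mu-1}c_{s+1}\mathbf B_{k+s}u_{k+s}.$$

These are the quantities with the same names in [1].

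**Theorem 1 (General PWA Inverse; [1, Thm. 2]).** *Under (A1)–(A4), with global dynamical relative degree $\mu\ge1$, system (1) is equivalent to*

$$x_{k+1}=\overline{\mathbf A}_kx_k+\overline{\mathbf B}_ky_{k+\mu}+\overline{\mathbf F}_k-\mathbf B_k\mathcal D_k^{-1}\Psi_k, \tag{2a}$$

$$u_k=\overline{\mathbf C}_kx_k+\overline{\mathbf D}_ky_{k+\mu}+\overline{\mathbf G}_k-\mathcal D_k^{-1}\Psi_k, \tag{2b}$$

*where*

$$\overline{\mathbf C}_k=-\mathcal D_k^{-1}\mathcal C_k,\qquad \overline{\mathbf D}_k=\mathcal D_k^{-1},\qquad \overline{\mathbf G}_k=-\mathcal D_k^{-1}\mathcal G_k,$$

$$\overline{\mathbf A}_k=\mathbf A_k+\mathbf B_k\overline{\mathbf C}_k,\qquad \overline{\mathbf B}_k=\mathbf B_k\overline{\mathbf D}_k,\qquad \overline{\mathbf F}_k=\mathbf F_k+\mathbf B_k\overline{\mathbf G}_k.$$

*This inverse is anticausal and, in general, implicit.*

*Proof.* By (A4), the $D_{q,k}$ are all nonzero or all zero. The former would give $\mu=0$, so they vanish. By (1a),

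$$c_{s+1}x_{k+s+1}-c_sx_{k+s}=c_{s+1}(\mathbf B_{k+s}u_{k+s}+\mathbf F_{k+s}).$$

Summing over $0\le s<\mu$ gives

$$\mathbf C_{k+\mu}x_{k+\mu}+\mathbf G_{k+\mu}=\mathcal C_kx_k+\mathcal D_ku_k+\mathcal G_k+\Psi_k.$$

The scalar $\mathcal D_k$ is nonzero by Definition 2. Hence, given (1a), equation (1b) at time $k+\mu$ is equivalent to (2b). Given (2b), substitution shows that (1a) and (2a) are equivalent.

The inverse is anticausal because $y_{k+\mu}$ has a nonzero coefficient in (2b). It need not determine $u_k$: the PWA system $x_{k+1}=u_k$, $y_k=|x_k|$ has the same output for $u$ and $-u$. ∎

## IV. Stable Inversion of PWA Systems

### A. Exact Stable Inversion

A sequence on $\mathbb Z$ is said to *decay* if it tends to zero at both ends.

**Definition 3 (Stable Inversion Problem).** Given a bounded reference $r$ and an explicit inverse PWA system

$$x_{k+1}=\overline{\mathbf A}_kx_k+\mathbf f_k,\qquad \mathbf f_k:=\overline{\mathbf B}_kr_{k+\mu}+\overline{\mathbf F}_k, \tag{3a}$$

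$$u_k=\overline{\mathbf C}_kx_k+\overline{\mathbf D}_kr_{k+\mu}+\overline{\mathbf G}_k, \tag{3b}$$

find a solution on $\mathbb Z$ with $x$ decaying and $u$ bounded.

Fix an invertible matrix $V$, and split $Vx=(x^s,x^u)$ and $V\mathbf f_k=(\mathbf f^s_k,\mathbf f^u_k)$. The next three assumptions are properties of a location sequence.

- **(A7)** $\overline{\mathbf C}_k$, $\overline{\mathbf D}_k$, and $\overline{\mathbf G}_k$ are bounded.
- **(A8)** The forcing $\mathbf f_k$ decays.
- **(A9)** $V\overline{\mathbf A}_kV^{-1}=\operatorname{diag}(\mathbf A^s_k,\mathbf A^u_k)$, and the eigenvalues of $\mathbf A^u_k$ have modulus greater than one. The linear systems
$$\chi_{k+1}=\mathbf A^s_k\chi_k,\qquad \chi_k=(\mathbf A^u_k)^{-1}\chi_{k+1}$$
are globally uniformly asymptotically stable, the first forward in time and the second backward.

One of the following is also assumed.

- **(A10a)** $Px$ depends only on $x^s$.
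- **(A10b)** $Px$ depends only on $x^u$, and every value of $x^u_{k+1}$ reached by backward propagation has a predecessor $x^u_k$.

In (A10b), the propagation may begin from zero at a finite time or from a bounded solution on a half-line $[m,\infty)$.

*Remark 1 (Direction of Time).* In [1], the second system of (A9) is printed as $\chi_{k+1}=(\mathbf A^u_k)^{-1}\chi_k$. This multiplies the matrices in the order opposite to that of backward propagation. The two conditions agree when the matrices commute. They also agree when the component matrices are time-invariant and all location sequences are admitted, since a sequence can then be reversed. In general the printed condition is insufficient (Example 3).

Under (A9), equation (3a) is equivalent to

$$x^s_{k+1}=\mathbf A^s_kx^s_k+\mathbf f^s_k, \tag{4a}$$

$$x^u_k=(\mathbf A^u_k)^{-1}(x^u_{k+1}-\mathbf f^u_k). \tag{4b}$$

The *starting end* is $-\infty$ for (4a) and $+\infty$ for (4b). The modes on which $Px$ depends, and their recursion, are called *leading*. A *first pass* is a solution of the leading recursion on $\mathbb Z$ that obeys the switching rule and is bounded at its starting end. The first propagation in [1] begins from zero at that end, so it is a first pass, however its predecessors are selected.

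**Lemma 1 (Decaying Forcing).** *Let $\chi_{k+1}=M_k\chi_k$ be globally uniformly asymptotically stable on $\mathbb Z$, and let $w$ decay. Then*

$$z_{k+1}=M_kz_k+w_k$$

*has exactly one solution bounded at $-\infty$, and that solution decays.*

*Proof.* Uniform stability and uniform attractivity give $b\ge1$ and $N\ge1$ such that

$$\|M_k\|\le b,\qquad \|M_{k+N-1}\cdots M_k\|\le\tfrac12\qquad\text{for all }k. \tag{5}$$

On the Banach space of decaying sequences with the supremum norm, let $(Tz)_k=M_{k-1}z_{k-1}$ and $v_k=w_{k-1}$. Then $\|T\|\le b$ and $\|T^N\|\le\frac12$. Thus $z=\sum_{j\ge0}T^jv$ converges in this space and satisfies $z=Tz+v$, which is the recursion. The difference $d$ of two solutions bounded at $-\infty$ satisfies $\|d_k\|\le2^{-j}\|d_{k-jN}\|\to0$ as $j\to\infty$. ∎

**Theorem 2 (Stable Inversion for Either Type of Switching).** *Let $Px$ depend only on $x^s$ or only on $x^u$. Take any first pass, and let (A7)–(A9) hold along its location sequence. With these locations inserted, the other recursion in (4) has exactly one solution bounded at its starting end. The state $x=V^{-1}(x^s,x^u)$ and the input (3b) then solve the stable inversion problem.*

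*Proof.* Freeze the location sequence. Lemma 1 applies to (4a). It also applies to (4b) in reversed time, because $(\mathbf A^u_k)^{-1}$ is bounded by uniform stability and so $(\mathbf A^u_k)^{-1}\mathbf f^u_k$ decays. Each recursion therefore has exactly one solution bounded at its starting end, and both solutions decay.

By uniqueness, the leading one is the first pass. Since it alone determines $Px_k$, the frozen locations are the true locations of $x$. Thus $x$ is a decaying solution of (3a), and $u$ is bounded by (A7). ∎

Conversely, if (A9) holds along a solution of the problem, its leading modes form a first pass. So when (A7)–(A9) hold along every location sequence, solutions and first passes correspond one to one.

### B. Practical Considerations

It remains to start the first pass. Let $Q_*$ be the location containing the origin.

**Theorem 3 (Existence).** *Let (A7)–(A9) hold along every location sequence, and let (A10a) or (A10b) hold. Suppose that either*

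*(a) the origin is interior to $Q_*$, or*

*(b) the forcing of $Q_*$ is zero near the starting end of the leading recursion.*

*Then a first pass exists, and hence so does a solution of the stable inversion problem.*

*Proof.* In case (a), apply Lemma 1 to the leading recursion with the location held at $Q_*$. The solution decays, so it obeys the switching rule on a half-line at the starting end. In case (b), the zero sequence is such a half-line solution. Continue it one step at a time, by evaluating (4a) under (A10a) or by choosing any predecessor under (A10b). The result is a first pass, and Theorem 2 applies. ∎

Condition (a) holds whenever $\beta$ has no zero entry. In particular, it holds for the printhead model of [1], which switches at errors of $\pm2$ mm. Condition (b) corresponds to the padding of the reference recommended there.

For an origin on a boundary, existence can be recovered by changing only the treatment of boundary states.

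**Theorem 4 (Existence with Closed Locations).** *Let (A7)–(A9) hold along every location sequence, with stability uniform over these sequences, and let (A10a) or (A10b) hold. Then the stable inversion problem has a solution under the relaxed switching rule $x_k\in\operatorname{cl}Q_{q_k}$. If the right-hand side of (3a) is continuous in $x_k$, it has a solution under the original rule.*

*Proof.* The constants in (5) are now independent of the location sequence. Apply (A8) to the sequence that selects the largest forcing at each time. This gives a bound $\omega$ on the forcing term of the leading recursion, valid in all locations.

Run that recursion from zero at time $-m$ under (A10a), or at time $m$ under (A10b). By (5), every run is bounded by

$$\omega\sum_{j\ge0}b^N2^{-\lfloor j/N\rfloor}=2Nb^N\omega.$$

Choose a diagonal subsequence $m\to\infty$ along which, for each $k$, the leading state converges and the location is eventually constant. The limit is a first pass for the relaxed rule. Membership in $\operatorname{cl}Q_q$ also depends only on the leading modes, so the proof of Theorem 2 applies unchanged.

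A continuous right-hand side agrees with its $q$th affine piece on all of $\operatorname{cl}Q_q$. In that case $x$ solves (3a) with its true locations, and (A7) along those locations bounds $u$. ∎

## V. Validation: Counterexamples to the Uncorrected Statements

Each example specifies (3a). For (3b), take $u_k=r_k+cx_k$ with any constant row vector $c$. Then (A7) holds, and (3) is the inverse, with $\mu=0$, of the plant obtained by substituting $r_k=y_k=u_k-cx_k$. A decoupled, unforced mode may be appended if both types of mode are wanted.

### A. Origin on a Switching Boundary

In both examples below, $r_k=2^{-|k|}$. Assumptions (A7)–(A9) hold uniformly over all location sequences, with either time direction in Remark 1.

**Example 1 (Stable-Mode Switching).** The scalar system

$$x_{k+1}=\tfrac12x_k-H(x_k)r_k$$

satisfies (A7)–(A9) and (A10a). Consider any solution on $\mathbb Z$. If all its values are negative, then $x_{k-1}=2x_k$ for all $k$, and it is unbounded.

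Otherwise $x_m\ge0$ for some $m$. Negative states have negative successors, so $x_k\ge0$ and $x_{k-1}=2x_k+2r_{k-1}>0$ for all $k\le m$. The solution is again unbounded. Thus the existence claim of [1, Thm. 3] fails. Reflecting $x$ gives an example for the convention $H(0)=0$.

**Example 2 (Unstable-Mode Switching).** Let

$$S=[0,1)\cup[2,3)\cup[4,\infty),\qquad g(\xi)=3\xi-6\cdot\mathbf 1_S(\xi).$$

The map $g$ is onto. Indeed, $3\xi=g(\xi)$ for $\xi\notin S$, and $3\xi=g(\xi+2)$ for $\xi\in S$, because $S+2\subset S$.

Every orbit of $g$ grows in modulus like $3^k$. An orbit cannot remain in $[2,3)$, where its distance from $3$ triples, and it exits that interval into $[0,2)$. Moreover, $g$ maps $[0,1)$ into $(-\infty,0)$, $[1,2)$ into $[3,\infty)$, and $[3,4)$ into $[4,\infty)$. So every orbit enters one of the invariant sets $(-\infty,0)$ and $[4,\infty)$. On these, $\xi$ and $\xi-3$ respectively triple at each step.

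Now let $x=(s,v)$, let $Q_2=\{s>0,\ v/s\in S\}$, and let $Q_1$ be its complement. These locations are determined by the signs of finitely many linear forms. Consider

$$s_{k+1}=2s_k-r_k,\qquad v_{k+1}=\tfrac32v_k-3s_k\mathbf 1_{Q_2}(x_k).$$

Both state matrices have eigenvalues $2$ and $\frac32$. Their inverses are

$$\begin{bmatrix}1/2&0\\0&2/3\end{bmatrix},\qquad \begin{bmatrix}1/2&0\\1&2/3\end{bmatrix},$$

and each contracts the norm $6|s|+|v|$ by the factor $\frac23$. This gives (A9).

For $s_k>0$, the second equation reads $v_{k+1}=\frac12s_k\,g(v_k/s_k)$. For $s_k\le0$, it reads $v_{k+1}=\frac32v_k$. Every state therefore has a predecessor, which gives (A10b).

A bounded solution must have $s_k=\frac23\,2^{-k}$ for $k\ge0$. Then $\xi_k=v_k/s_k$ satisfies $\xi_{k+1}=g(\xi_k)$, so $|v_k|$ grows like $(3/2)^k$, a contradiction. Thus the existence claim of [1, Thm. 4] fails.

### B. Direction of Time

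**Example 3 (A Single Location).** Index the standard basis $e_k$ of $\mathbb R^3$ modulo $3$. Let $r$ be the unit impulse at $k=0$, and set

$$x_{k+1}=M_k^{-1}x_k+e_1r_k,\qquad M_k=\tfrac13I+\tfrac{26}{27}e_ke_{k+1}^T.$$

All eigenvalues of $M_k^{-1}$ equal $3$. Since $e_{k+2}^Te_k=0$, one has $\|M_{k+1}M_k\|_2\le\frac19+\frac{52}{81}<1$. Hence the printed form of (A9) holds. So do (A8) and, with $P=0$, both forms of (A10).

The vectors $p_k=e_k+\frac13e_{k-1}+\frac19e_{k-2}$ satisfy $p_k^TM_k=p_{k+1}^T$ and $p_1^Te_1=1$. Every solution therefore obeys

$$p_{k+1}^Tx_{k+1}-p_k^Tx_k=r_k.$$

Summing over $\mathbb Z$ would give $0=1$ for a decaying solution, so none exists.

## VI. Conclusion

Both PWA stable inversion procedures of [1] reduce to one linear lemma, once a first pass is available and the unstable modes are assumed stable backward in time. The hypotheses on the model alone do not provide a first pass. They do when the origin is interior to a location or, given uniform stability under arbitrary switching, when the dynamics are continuous or the locations are closed. A direction for future work is a checkable existence criterion for discontinuous systems with disjoint locations whose origin lies on a switching boundary.

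## References

[1] I. A. Spiegel, N. Strijbosch, R. de Rozario, T. Oomen, and K. Barton, "Stable inversion of piecewise affine systems with application to feedforward and iterative learning control," *IEEE Trans. Autom. Control*, 2024, doi: 10.1109/TAC.2024.3382340; arXiv:2404.09845.

[2] E. D. Sontag, "Nonlinear regulation: The piecewise linear approach," *IEEE Trans. Autom. Control*, vol. 26, pp. 346–358, 1981.

[3] D. Chen and B. Paden, "Stable inversion of nonlinear non-minimum phase systems," *Int. J. Control*, vol. 64, pp. 81–97, 1996.

[4] S. Devasia and B. Paden, "Stable inversion for nonlinear nonminimum-phase time-varying systems," *IEEE Trans. Autom. Control*, vol. 43, pp. 283–288, 1998.

[5] I. A. Spiegel, "Hybrid systems, iterative learning control, and non-minimum phase," arXiv:2102.13070, 2021.

[6] H. Okajima, "Stable inversion of discrete-time linear periodically time-varying systems via cyclic reformulation," arXiv:2603.23147, 2026.

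[7] B. Aulbach, N. Van Minh, and P. P. Zabreiko, "The concept of spectral dichotomy for linear difference equations," *J. Math. Anal. Appl.*, vol. 185, pp. 275–287, 1994.

[8] A. Pavlov and K. Y. Pettersen, "A new perspective on stable inversion of non-minimum phase nonlinear systems," *Model. Identif. Control*, vol. 29, 2008.

[9] A. Pavlov and N. van de Wouw, "Steady-state analysis and regulation of discrete-time nonlinear systems," *IEEE Trans. Autom. Control*, vol. 57, pp. 1793–1798, 2012.

[10] D. N. Tran, B. S. Rüffer, and C. M. Kellett, "Convergence properties for discrete-time nonlinear systems," arXiv:1612.05327, 2016.

[11] E. Catsigeras, P. Guiraud, A. Meyroneinc, and E. Ugalde, "On the asymptotic properties of piecewise contracting maps," arXiv:1108.1501, 2011.
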